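# Out-of-Sample Error of Finite-Particle Drifting Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the law of a fresh sample under a conservative drifting flow trained on a fixed batch of $N$ latents. The target and latent laws are arbitrary smooth positive densities on the $d$-dimensional torus, and nothing is assumed about the trajectory. After a short transient, the residual drift at time $T$ is $o(1/T)$, but the Kullback–Leibler error of a fresh sample grows with $T$. At bandwidth $h$, this error has order $\log^{d/2}(T/h^2)/(Nh^d)$ for the Gaussian kernel and grows as a power of $T$ for Matérn kernels. We compute its leading constant, which on long horizons depends on neither the target nor the latent law. We also analyze self-masking. A fresh sample that follows the masked training rule feels a force whose potential is the reciprocal density. For targets with nondegenerate critical points, such samples collapse onto the modes once $T\gg Nh^d$, while the batch converges to the target.

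## 1 Introduction

Drifting (Deng et al., 2026) trains a one-step generator by repeatedly moving its outputs along a kernel velocity field. Balasubramanian (2026) idealizes this procedure as exact regression on one batch of $N$ latents. For a data law $\nu$ and a kernel $K_h$, the conservative version of the dynamics is
$$
\dot X_i(t)=b_t(X_i(t)),\qquad b_t=\nabla\log(K_h*\nu)-\nabla\log q_t,\qquad q_t=\frac1N\sum_jK_h(\cdot-X_j(t)).\tag{1}
$$
That work bounds the time-averaged speed of the batch. A generator, however, is used on latents outside the batch. The field $b_t$ is defined everywhere, and its flow map is a generator that reproduces the batch exactly. We ask what law $\pi_t$ this generator gives to a fresh latent.

A heuristic suggests the answer. Linearized about the uniform law, the Fourier mode $\xi$ of the batch decays at rate
$$
a(\xi)=|\xi|^2\widehat K(h\xi).
$$
Each mode initially carries sampling noise of variance $1/N$, and the flow removes a fraction $1-e^{-ta(\xi)}$ of it. The latent law has no such noise, so the same motion imprints the negative of the removed noise on $\pi_t$. This suggests
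$$
\mathrm{KL}(\pi_t\|\nu)\approx\frac1{2N}\sum_\xi\big(1-e^{-ta(\xi)}\big)^2 .
$$
The flow should therefore overfit its latents even when the target is known exactly.

We prove a law of this form for the nonlinear system, in every dimension and from initial laws far from the target. For the Gaussian kernel, the result covers every bandwidth $h=N^{-s}$ with $0<s<1/d$, and horizons from $(\log N)^2$ up to any power of $N$. The main difficulty is that the batch retains undamped high-frequency noise, which interacts with the drift throughout the horizon. We control this interaction with test functions that follow the flow and decay at the rate $a$.

We then consider self-masking, which Balasubramanian (2026) shows removes a reciprocal kernel density estimate (KDE) from the entropy identity. We find that the reciprocal KDE reappears as a potential acting on fresh samples, and that it causes mode collapse. Subtracting one explicit constant from the KDE prevents the collapse. All proofs are in the appendices.

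**Related work.** System (1) is a diffusion-velocity method (Degond and Mustieles, 1990) and a score-difference flow (Weber, 2023). Turan et al. (2026) derived the linearized rate $a$, and Stéphanovitch and Aamari (2026) proved corresponding lower bounds for the nonlinear population equation. The closest finite-particle results concern the batch itself. Balasubramanian (2026) obtains a root residual rate $N^{-1/(d+4)}$ on $\mathbb R^d$, conditional on bounds along the trajectory. For a resolvent kernel and a uniform target, Agazzi et al. (2026) prove a time-uniform Wasserstein bound for particles in dimension one.

Transporting new "follower" points with the field of a fixed set of particles is due to Han and Liu (2017), for Stein variational gradient descent. Their entropy decrease is a mean-field statement, whereas the increase found here is a finite-$N$ effect. The form "degrees of freedom over $2N$" is familiar from Akaike (1974), and filters like $1-e^{-ta}$ are familiar from boosting (Bühlmann and Yu, 2003). Our proof borrows the use of a high-order approximate solution from Strang (1964) and transported wave vectors from fluid stability theory (Lifschitz and Hameiri, 1991). It also uses standard Littlewood–Paley estimates (Bahouri et al., 2011).

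## 2 Fresh Samples: Set-up and Assumptions

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and regard its functions and measures as periodic on $\mathbb R^d$. Let $K_h=h^{-d}K(\cdot/h)$, where $\widehat K(\xi)=\int K(x)e^{-i\xi\cdot x}dx$ is one of
$$
\text{(G)}\quad\widehat K(\xi)=e^{-|\xi|^2/2},\qquad\qquad\text{(M)}\quad\widehat K(\xi)=(1+|\xi|^2)^{-\alpha},\quad\alpha\ge d+2 .
$$
These Gaussian and Matérn kernels are positive and even. Write
$$
\mu^N_t=\frac1N\sum_i\delta_{X_i(t)},\qquad q_t=K_h*\mu_t^N,\qquad\rho=K_h*\nu,\qquad c_N=\frac1N\sum_{n\in\mathbb Z^d}K_h(n)\sim\frac{K(0)}{Nh^d}.
$$
At its own location, a particle contributes $c_N$ to $q_t$ and zero to $\nabla q_t$. Both (1) and its self-masked version, in which particle $i$ uses the KDE of the other particles, therefore take the form
$$
\dot X_i(t)=v_t(X_i(t)),\qquad v_t=\nabla\log\rho-\nabla\log(q_t-c).\tag{2}
$$
Here $c=0$ without masking and $c=c_N$ with masking. For the Gaussian kernel, these are also the original displacement dynamics, up to a rescaling of time.

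Let $\Phi_t$ be the flow of $v_t$, which is defined as long as $q_t>c$ everywhere. For the latent law $\mu_0$, the training residual and the fresh-sample law are
$$
\mathsf V_N(t)=\frac1N\sum_i|v_t(X_i(t))|^2,\qquad\pi_t=(\Phi_t)_\#\mu_0 .
$$
The density $\pi_t$ is random because it depends on the batch. Define the resolved frequency $k_t$ and an exponent $\vartheta$ by
$$
\text{(G)}\quad k_t=\frac{\sqrt{2\log(t/h^2)}}h,\quad\vartheta=0;\qquad\qquad\text{(M)}\quad k_t=\frac{(t/h^2)^{1/(2\alpha-2)}}h,\quad\vartheta=\frac d{2\alpha-2}.
$$

**Assumption 2.1 (Data and scaling).** The densities $\nu$ and $\mu_0$ are fixed, positive and $C^\infty$. The $X_i(0)$ are i.i.d. from $\mu_0$. For a fixed $\varepsilon\in(0,1)$, the deterministic sequences $h=h_N$ and $T=T_N$ satisfy
$$
h\le N^{-\varepsilon},\qquad(\log N)^2\le T\le N^{1/\varepsilon},\qquad k_T^d\le N^{1-\varepsilon}.
$$

The last condition says that there are fewer resolved modes than particles. All limits below are taken as $N\to\infty$.

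Let $\mu_t$ solve the Fokker–Planck equation $\partial_t\mu_t=\mathcal L\mu_t$ from $\mu_0$, where $\mathcal Lw=\nabla\cdot(\nu\nabla(w/\nu))$. The distortion of its transport map is at most
$$
L=\exp\int_0^\infty\sup_z\|\nabla^2\log(\mu_t/\nu)(z)\|_{\rm op}\,dt<\infty .
$$

## 3 Out-of-Sample Rates for Conservative Drifting

**Theorem 3.1 (Training residual).** *Let Assumption 2.1 hold and let $c\in\{0,c_N\}$. For large $N$, with probability at least $1-e^{-(\log N)^2/2}$, the function $q_t-c$ is bounded below by a positive constant on $[0,T]\times\mathbb T^d$, and*
$$
\|v_t\|_{C^1}+\|q_t-(1-c)\rho-c\|_{C^2}\le\frac{N^{-\varepsilon/4}}t\qquad\text{for }(\log N)^2\le t\le T.\tag{3}
$$
*Moreover, $\int_0^T\mathsf V_N(t)\,dt\to\mathrm{KL}(\mu_0\|\nu)$ in probability.*

The time-averaged bound of Balasubramanian (2026) is the sum of an initial-entropy term, a self-interaction term and a quadrature term. In the present setting, the first term alone is asymptotically exact. The cost of self-interaction appears in the fresh-sample law instead. Define
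$$
\mathsf{df}_T=(2-2^\vartheta)\,\Gamma(1-\vartheta)\,\frac{|B_1|}{(2\pi)^d}\,k_T^d,
$$
where $|B_1|$ is the volume of the unit ball.

**Theorem 3.2 (Out-of-sample error).** *Let Assumption 2.1 hold and let $c\in\{0,c_N\}$. Then*
$$
\mathrm{KL}(\pi_T\|\nu)=(1+o_{\mathbb P}(1))\,\frac{\mathsf{df}_T}{2N}\tag{4}
$$
*in each of the following cases:*

1. *the kernel is (M);*
2. *the kernel is (G) and $T\ge h^{-2L^2}$;*
3. *the kernel is (G) and $\mu_0=\nu$.*

*For (G) in general, $2N\,\mathrm{KL}(\pi_T\|\nu)/\mathsf{df}_T$ lies between $1-o_{\mathbb P}(1)$ and $L^d+o_{\mathbb P}(1)$.*

Both theorems are proved in Appendix C. For the Gaussian kernel, (4) reads
$$
\mathrm{KL}(\pi_T\|\nu)\sim\frac{c_N}2\cdot\frac{\{\log(T/h^2)\}^{d/2}}{\Gamma(1+d/2)} .
$$
Thus the error is the weight of a particle in its own KDE, multiplied by a factor that grows with training time.

**Dependence on the horizon.** For (M), the error has order $(T/h^2)^{\vartheta}/(Nh^d)$. A heavier Fourier tail resolves fine scales sooner, and by the same mechanism it overfits faster. The bound (3) is uniform in space, so evaluating the residual at held-out points does not reveal this growth.

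**Dependence on the bandwidth.** Take the Gaussian kernel with $T=N$ and $h=N^{-1/(d+4)}$, the schedule that optimizes the earlier residual bound. The fresh-sample error then has exact order $N^{-4/(d+4)}(\log N)^{d/2}$. Formula (4) has no smoothing bias, so a larger bandwidth does better. For any fixed $s\in(0,1/d)$, the choice $h=N^{-s}$ gives order $N^{-1+sd}(\log N)^{d/2}$. This near-parametric rate relies on smoothness and on exact access to $\rho$.

## 4 Self-masking and the Reciprocal KDE

Under self-masking, each point is repelled by every batch member other than itself. A fresh point obeying this rule sees all $N$ particles, so it moves with $b_t$ rather than $v_t$. Let $\pi_t^{\rm fol}$ be the image of $\mu_0$ under the flow of $b_t$. Without masking, $\pi_t^{\rm fol}=\pi_t$. With masking,
$$
b_t-v_t=\nabla\log\Big(1-\frac{c_N}{q_t}\Big),\tag{5}
$$
which is $-c_N\nabla(1/q_t)$ to first order. This force is small, but it persists as the batch comes to rest. Let $\Psi_\tau$ be the flow of $u_\nu=-\nabla(1/\nu)$.

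**Theorem 4.1 (Collapse of followers).** *Let Assumption 2.1 hold with $c=c_N$.*

1. *For each fixed $\tau_0>0$, with probability tending to one,*
$$
\Big\|\log\frac{\pi_t^{\rm fol}}{(\Psi_{c_Nt})_\#\nu}\Big\|_\infty\le N^{-\varepsilon/4}\qquad\text{for }(\log N)^2\le t\le\min\{T,\tau_0/c_N\}.
$$
2. *Suppose that $c_NT\to\infty$ and that all critical points of $\nu$ are nondegenerate. Let $z^*_j$ be the local maxima of $\nu$, with basins of attraction $\mathcal B_j$ under $\Psi$. Then, weakly in probability,*
$$
\mu_T^N\to\nu,\qquad\pi_T^{\rm fol}\to\sum_j\nu(\mathcal B_j)\,\delta_{z_j^*}.
$$

The proof is in Appendix D.1. For the Gaussian kernel and $T=N$, we have $c_NT\asymp h^{-d}\to\infty$. At this horizon the followers have collapsed completely, although the leave-one-out residual is $o(N^{-2})$.

The remedy is to move fresh points with $v_t$, that is, to subtract $c_N$ from their KDE as well. This flow passes through the batch trajectories, and Theorem 3.2 gives its error.

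## 5 Full-support Targets on $\mathbb R^d$

Compactness cannot be dropped from Theorem 3.2. On $\mathbb R^d$, the KDE of a finite batch can have lighter tails than $\rho$, and the field then expels distant points.

**Proposition 5.1 (Gaussian tails).** *Consider (1) on $\mathbb R^d$ with the Gaussian kernel, $0<h\le1$, and $\mu_0=\nu=\mathcal N(0,I_d)$. With probability tending to one, $\mathrm{KL}(\pi_t\|\nu)\ge N$ for all $t\ge164\log N$.*

The proof is in Appendix D.2. It uses only a small amount of escaping mass and gives no comparable lower bound in total variation.

## 6 Conclusion and Limitations

On a fixed latent batch, a small residual does not measure the quality of the drifting map. The flow keeps removing sampling noise from the batch, and each resolved mode costs a fresh sample about $1/(2N)$ in relative entropy. Self-masking leaves this cost unchanged. It also collapses the followers unless the masked weight is subtracted for them too.

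Our results concern the flow map of the drifting field. A neural network may interpolate the batch differently, and practical training resamples its latents. We assume an exactly known smooth target, continuous time and a polynomial horizon. The value of $N$ at which the asymptotics begin depends on $d$, $K$, $\varepsilon$, $\nu$ and $\mu_0$. The Laplace kernel is too rough for our argument and is not covered.

## Appendix A. Notation and Preliminary Estimates

Except in Appendix D.2, Assumption 2.1 holds and $N$ is large. Constants $C$ depend only on $d,K,\varepsilon,\nu,\mu_0$ and the order of any derivative involved. Put $\Lambda=\log N$ and $m=d+1$. We write $A\lesssim B$, or $A=\widetilde O(B)$, when $|A|\le C\Lambda^CB$.

Fix a smooth radial $\chi:\mathbb R^d\to[0,1]$ that equals one for $|\xi|\le1$ and zero for $|\xi|\ge2$. Set $\varphi(\xi)=\chi(\xi)-\chi(2\xi)$. Frequencies $\lambda$ range over powers of two. The Fourier multipliers $P_{\le\lambda}$ and $P_\lambda$ have symbols $\chi(\cdot/\lambda)$ and $\varphi(\cdot/\lambda)$.

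Choose powers of two
$$
\lambda_0\in[N^{\varepsilon/(4d+18)},2N^{\varepsilon/(4d+18)}),\qquad R\in[4k_{\lambda_0T},8k_{\lambda_0T}),
$$
and set
$$
\eta=(R^d/N)^{1/2},\qquad\sigma=\lambda_0^{-2d-7},\qquad\omega(t)=(t+h^2)^{-1}.
$$
For both kernels, $R\ge h^{-1}$ and $R^d\le C\lambda_0^{1/2}k_T^d$. Assumption 2.1 then gives
$$
\eta\le N^{-\varepsilon/3},\qquad h^{1/2}+\eta\le\sigma/\lambda_0,\qquad c\le C\eta^2,\qquad N^{-1/2}\le\sigma\eta.\tag{A.1}
$$
For $t\le T$, direct integration gives
$$
\int_0^t\omega(s)\,ds\lesssim1,\qquad\int_0^t\omega(s)\omega(t-s)\,ds\lesssim\omega(t).\tag{A.2}
$$
Also, $e^{-\kappa t}\le C_\kappa\,\omega(t)$ for each $\kappa>0$.

**Lemma A.1 (Kernel bounds).** *We have $K\in C^{m+1}\cap W^{2m+1,1}$ and $a\le h^{-2}$. For $0<|\xi|\le CR$ and every multi-index $\gamma$,*
$$
|\partial_\xi^\gamma\{\widehat K(h\xi)\}|\lesssim|\xi|^{-|\gamma|}\widehat K(h\xi),\qquad|\xi|\,|\nabla\log a(\xi)|\le C\Lambda.\tag{A.3}
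$$
*For $\lambda>R$,*
$$
\sup_{|\xi|\ge R}a(\xi)\le\frac C{\lambda_0T},\qquad\lambda^2\|P_\lambda K_h\|_{L^1}\le\frac C{\lambda_0T}\Big(\frac R\lambda\Big)^{2d+2}.\tag{A.4}
$$

*Proof.* The bound on $a$ and (A.3) follow by direct calculation, using $h^2R^2\le C\Lambda$ in case (G). By rescaling, $\|P_\lambda K_h\|_{L^1}\le C\|\varphi\,\widehat K(h\lambda\,\cdot)\|_{C^{d+1}}$.

In case (M), this norm is at most $C(h\lambda)^{-2\alpha}$. The stated regularity follows from $2\alpha\ge2d+4$, and (A.4) follows from $h^{-2}(hR)^{2-2\alpha}\le(\lambda_0T)^{-1}$.

In case (G), the norm is at most $Ce^{-h^2\lambda^2/16}$, and
$$
\lambda^2e^{-h^2\lambda^2/16}\le Ch^{-2}e^{-h^2\lambda^2/32}\le Ch^{-2}\{h^2/(\lambda_0T)\}^{(\lambda/R)^2}.
$$
The same bound holds for $a(\xi)$ with $|\xi|$ in place of $\lambda$. This proves (A.4). ∎

For a periodic signed measure $D$ and a function $\psi\in W^{m,1}(\mathbb R^d)$, write
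$$
\langle D,\psi\rangle=\int_{\mathbb R^d}\psi\,dD,\qquad\|\psi\|_{(\lambda)}=\sum_{j=0}^m\lambda^{-j}\|\nabla^j\psi\|_{L^1(\mathbb R^d)}.
$$
Bounds on this pairing also apply to periodic functions $\phi$. Indeed, $\int_{\mathbb T^d}\phi\,dD=\langle D,\chi_0\phi\rangle$ for a fixed $\chi_0\in C_c^\infty$ whose integer translates sum to one.

**Lemma A.2 (Initial noise).** *Let $D_0=\mu_0^N-\mu_0$. There is an event $\mathcal E$, of probability at least $1-e^{-\Lambda^2/2}$, on which*
$$
|\langle D_0,\psi\rangle|\lesssim(\lambda^d/N)^{1/2}\|\psi\|_{(\lambda)}\qquad\text{for all }\psi\text{ and all }1\le\lambda\le R.
$$

*Proof.* The variable $P_{\lambda'}D_0(x)$ is an average of $N$ independent centered terms, whose sizes and variances are at most $C\lambda'^d$. It is $C\lambda'^{d+1}$-Lipschitz in $x$. Bernstein's inequality and a union bound over a polynomial grid give, with the stated probability,
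$$
\|P_{\lambda'}D_0\|_\infty\le C\Lambda^2\{(\lambda'^d/N)^{1/2}+\lambda'^d/N\}\qquad(2\le\lambda'\le N^3).
$$
For larger $\lambda'$, use the deterministic bound $C\lambda'^d$. Since $D_0$ has mean zero, $P_{\le1}D_0=0$. Each remaining block satisfies
$$
|\langle P_{\lambda'}D_0,\psi\rangle|\le C\|P_{\lambda'}D_0\|_\infty\min\{1,(\lambda/\lambda')^{d+1}\}\|\psi\|_{(\lambda)}.
$$
Sum over $\lambda'$ and use $\lambda^d\le N$. The blocks above $N^3$ contribute at most $CN^{-1}\|\psi\|_{(\lambda)}$. ∎

The smoothing error $h^2$ may exceed the noise that we want to compute. We therefore compare the batch with a more accurate reference than $\mu_t$. Put $\nu_c=(1-c)\nu+c$.

**Lemma A.3 (Reference solution).** *There are a constant $\kappa>0$ and deterministic smooth probability densities $\bar\mu_t$, with $\bar\mu_0=\mu_0$, that have the following properties. Define*
$$
p_t=K_h*\bar\mu_t-c,\qquad\bar v_t=\nabla\log(\rho/p_t),\qquad r_t=-\partial_t\bar\mu_t-\nabla\cdot(\bar\mu_t\bar v_t).
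$$
*Then $\bar\mu_t,p_t\ge1/C$, and for all $j$ and $t\ge0$,*
$$
\|\bar\mu_t-\nu_c\|_{C^j}+\|\bar v_t\|_{C^j}\le C_je^{-\kappa t},\qquad\|r_t\|_\infty\le N^{-1}e^{-\kappa t},
$$
$$
\|\bar\mu_t-\mu_t\|_\infty+e^{\kappa t}\|\bar v_t-\nabla\log(\nu/\mu_t)\|_{C^1}\le C(h^2+c).
$$

*Proof.* The operator $\mathcal L^*=\Delta+\nabla\log\nu\cdot\nabla$ has a spectral gap. Together with parabolic regularity, this gives $\kappa>0$ such that
$$
\Big\|e^{t\mathcal L^*}\phi-\int\phi\,d\nu\Big\|_{C^j}\le C_je^{-2\kappa t}\|\phi\|_{C^j}.\tag{A.5}
$$
Since $e^{t\mathcal L}w=\nu e^{t\mathcal L^*}(w/\nu)$, the same decay holds for $e^{t\mathcal L}$ on mean-zero functions.

For $\bar\mu=\nu_c+w$, we have $p=(1-c)\rho+K_h*w$. The equation $r=0$ becomes $\partial_tw=\mathcal Lw+\mathcal R(w)$, where
$$
\mathcal R(w)=\nabla\cdot\{(\nu_c+w)\nabla\log(p/\rho)\}-\mathcal Lw .
$$
This function has mean zero, and $\mathcal R(0)=0$. Its derivative in the direction $u$ is
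$$
\nabla\cdot\{u\nabla\log(p/\rho)+(\nu_c+w)\nabla((K_h*u)/p)\}-\mathcal Lu .
$$
The derivative vanishes if $c$ is replaced by zero and convolution with $K_h$ by the identity. Moreover, $\|K_h*u-u\|_{C^j}\le Ch^2\|u\|_{C^{j+2}}$. Hence
$$
\|\mathcal R(w)-\mathcal R(w')\|_{C^j}\le C(h^2+c)\|w-w'\|_{C^{j+4}}
$$
on bounded subsets of $C^{j+4}$ where $\nu+w$ and $\nu+w'$ are bounded below.

Set $w^{-1}=0$ and
$$
w_t^{n}=e^{t\mathcal L}(\mu_0-\nu_c)+\int_0^te^{(t-s)\mathcal L}\mathcal R(w_s^{n-1})\,ds .
$$
The maximum principle bounds $\nu+w^0$ below. Induction on $n$ gives $\|w_t^n-w_t^{n-1}\|_{C^j}\le C_{n,j}(h^2+c)^ne^{-\kappa t}$, so the lower bound persists for large $N$.

Take $n=\lceil1/\varepsilon\rceil$ and $\bar\mu=\nu_c+w^n$. Then $r=\mathcal R(w^n)-\mathcal R(w^{n-1})$ has the required size, because $h^2+c\le CN^{-\varepsilon}$. The remaining bounds follow from
$$
\bar v=-\nabla\log\Big(1+\frac{K_h*w^n}{(1-c)\rho}\Big),\qquad\|w_t^n-(\mu_t-\nu)\|_{C^j}\le C_j(h^2+c)e^{-\kappa t}.\qquad∎
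$$

Let $\bar\Phi_t$ be the flow of $\bar v_t$. All flows are lifted to $\mathbb R^d$. For a starting point $y$, put
$$
A_t=\nabla\bar\Phi_t(y),\qquad J_t=\det A_t,\qquad\xi_t=A_t^{-\top}\xi,\qquad I_{s,t}(\xi)=\int_s^ta(\xi_u)\,du .
$$
Lemma A.3 and Gronwall's inequality give numbers $L_N\to L$ such that, uniformly in $y,s,t$,
$$
\|A_tA_s^{-1}\|_{\rm op}\le L_N,\qquad\|A_tA_s^{-1}-\mathrm{Id}\|_{\rm op}\le Ce^{-\kappa\min\{s,t\}}.\tag{A.6}
$$

## Appendix B. Stability of the Particle Flow

### B.1 Test Functions Along the Flow

Fix $y$, times $0\le s\le t\le T$, a frequency $\lambda_0<\lambda\le R$, and a multi-index with $2\le|\gamma|\le m+1$. Define
$$
W^{\lambda,\gamma}_{s,t}(x)=\frac{R^{2-|\gamma|}}{(2\pi)^dJ_t}\int_{\mathbb R^d}e^{i\xi_s\cdot x}\,e^{-I_{s,t}(\xi)}\,(-i\xi_t)^\gamma\,\varphi(\xi_t/\lambda)\,\widehat K(h\xi_t)\,d\xi .
$$

**Lemma B.1 (Transported test functions).** *The function $W_{s,t}=W^{\lambda,\gamma}_{s,t}$ satisfies*
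$$
\partial_sW_{s,t}+(\dot A_sA_s^{-1}x)\cdot\nabla W_{s,t}+\Delta K_h*W_{s,t}=0,\qquad W_{t,t}(x-z)=R^{2-|\gamma|}(\partial^\gamma P_\lambda K_h)(z-x).\tag{B.1}
$$
*For $0\le j\le m+1$,*
$$
|\nabla^jW_{s,t}(x)|\lesssim\omega(t-s)\,\lambda^{d+j}(1+\lambda|x|)^{-d-3}.\tag{B.2}
$$

*Proof.* The differential equation follows from $\partial_s(\xi_s\cdot x)=-\xi_s\cdot\dot A_sA_s^{-1}x$ and $\partial_sI_{s,t}=-a(\xi_s)$. The terminal value follows from $d\xi=J_t\,d\xi_t$.

On the support of the integrand, (A.6) gives $|\xi_u|\asymp\lambda$ for all $u$. By (A.3), $|\partial_u\log a(\xi_u)|\le C\Lambda e^{-\kappa u}$. Over the interval $[t-(t-s)/(2\Lambda),t]$, the function $\log a(\xi_u)$ therefore varies by at most $Cte^{-\kappa t/2}\le C$. It follows that $I_{s,t}\ge(t-s)a(\xi_t)/(C\Lambda)$. Since $a\le h^{-2}$,
$$
\frac{a(\xi_t)}{1+I_{s,t}}\lesssim\omega(t-s).
$$

By (A.3), the $\xi$-derivatives of $I_{s,t}$ of order $n$ are $\widetilde O(\lambda^{-n}I_{s,t})$. Consider the factor multiplying $e^{i\xi_s\cdot x}$, including $R^{2-|\gamma|}$. Its derivatives of order $n$ are bounded, up to powers of $\Lambda$, by
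$$
\lambda^{-n}a(\xi_t)(1+I_{s,t})^ne^{-I_{s,t}}\lesssim\lambda^{-n}\omega(t-s).
$$
The support has volume $O(\lambda^d)$. Integrating by parts up to $d+3$ times proves (B.2). ∎

### B.2 The Nonlinear Estimate

Set
$$
D_t=\mu_t^N-\bar\mu_t,\qquad g_t=K_h*D_t,\qquad\beta_t=v_t-\bar v_t=-\nabla\log(1+g_t/p_t),
$$
$$
\ell_t(y)=\log\frac{\pi_t}{\bar\mu_t}(\Phi_t(y)),\qquad U_t^y=\sum_{\lambda_0<\lambda\le R}\ \sum_{i=1}^dW_{0,t}^{\lambda,2e_i}.
$$
Along a trajectory, $\log\pi_t$ changes at rate $-\nabla\cdot v_t$. Consequently,
$$
\partial_t\ell_t(y)=\frac{r_t-\nabla\cdot(\bar\mu_t\beta_t)}{\bar\mu_t}(\Phi_t(y)).\tag{B.3}
$$

**Proposition B.2 (Stability and first-order expansion).** *On $\mathcal E$, the flow $\Phi_t$ exists on $[0,T]$. For all $t\le T$ and all $\psi$,*
$$
\|g_t\|_\infty+\|\ell_t\|_\infty+\|\Phi_t-\bar\Phi_t\|_\infty\lesssim\eta,\qquad\|g_t\|_{C^2}+\|\beta_t\|_{C^1}\lesssim\eta\,\omega(t),\qquad|\langle D_t,\psi\rangle|\lesssim\eta\|\psi\|_{(R)}.
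$$
*Moreover, uniformly in $y$,*
$$
-\nabla\cdot(\bar\mu_t\beta_t)(\Phi_t(y))=\langle D_0,U_t^y(\cdot-y)\rangle+\widetilde O(\eta\,\omega(t)/\lambda_0).\tag{B.4}
$$

*Proof.* Write $[g]=\sum_{j=2}^{m+1}R^{2-j}\|\nabla^jg\|_\infty$. Since $g_t$ has mean zero, $\|g_t\|_{C^2}\le C[g_t]$.

For $j\le m+1$, we have $\|\nabla^jK_h\|_{(R)}\le Ch^{-j}$. Lemma A.2 thus gives $\|g_0\|_\infty\lesssim\eta$ and $[g_0]\lesssim\eta\,\omega(0)$. Let $T'\in(0,T]$ be maximal such that
$$
\|g_t\|_\infty\le\sigma,\qquad[g_t]\le\sigma\,\omega(t)\qquad(0\le t\le T').\tag{B.5}
$$
On this interval $q_t-c=p_t+g_t\ge1/C$, so $\Phi_t$ exists and transports the particles. Put
$$
M=\sup_{t\le T'}[g_t]/\omega(t),\qquad\Theta=\eta+M .
$$
In Steps 1–5 we work on $[0,T']$ and prove that $\|g_t\|_\infty\lesssim\Theta$ and $M\lesssim\eta+\Theta/\lambda_0$.

**Step 1: the error equation.** We have
$$
-\bar\mu\beta=(1+\varsigma)(\nabla g-g\nabla\log p),\qquad\varsigma=\frac{\bar\mu}{p+g}-1.\tag{B.6}
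$$
By (A.1) and (B.5), $\|\varsigma\|_\infty\le C\sigma$ and $\|\nabla\varsigma\|_\infty\le C(1+\|\nabla g\|_\infty)$. Define $f=-\nabla\cdot(\bar\mu\beta)-\Delta g$. The interpolation inequality $\|\nabla g\|_\infty^2\le C\|g\|_\infty\|g\|_{C^2}$ gives the estimate in
$$
\partial_tD+\nabla\cdot(Dv)=\Delta g+f+r,\qquad\|f\|_\infty\le C(\sigma\|g\|_{C^2}+\|g\|_{C^1}).\tag{B.7}
$$
The composition estimate $\|\log(1+u)\|_{C^j}\le C\|u\|_{C^j}$, valid for $\|u\|_\infty\le1/2$, gives
$$
\|\beta_t\|_{C^j}\le CR^{j-1}M\omega(t)\qquad(1\le j\le m).\tag{B.8}
$$

**Step 2: transport of the noise.** By (A.2) and (B.8), $\int_0^{T'}\|\nabla^jv_t\|_\infty\,dt\le CR^{j-1}$ for $1\le j\le m$. Differentiate the flow equation and apply Gronwall's inequality, inductively in $j$. This yields
$$
\|(\nabla\Phi_t)^{-1}\|_\infty\le C,\qquad\|\nabla^j\Phi_t\|_\infty\le CR^{j-1},\qquad\|\Phi_t-\bar\Phi_t\|_\infty\lesssim M.
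$$
In particular, $\|\psi\circ\Phi_t\|_{(R)}\le C\|\psi\|_{(R)}$.

Integrating (B.3) gives $\|\ell_t\|_\infty\lesssim\Theta$, and hence $\|\pi_t-\bar\mu_t\|_\infty\lesssim\Theta$. Since $D_t=(\Phi_t)_\#D_0+(\pi_t-\bar\mu_t)$, Lemma A.2 implies
$$
|\langle D_t,\psi\rangle|\lesssim\Theta\|\psi\|_{(R)}.\tag{B.9}
$$
Taking translates of $K_h$ for $\psi$ gives $\|g_t\|_\infty\lesssim\Theta$.

**Step 3: frequencies up to $\lambda_0$.** Let $\phi$ be periodic with $\|\phi\|_{C^{m+3}}\le1$, and put $\phi^h=K_h*\phi$. With all integrals over $\mathbb T^d$,
$$
\frac d{dt}\int g\phi=\int\bar v\cdot\nabla\phi^h\,dD+\int\beta\cdot\nabla\phi^h\,dD+\int\bar\mu\beta\cdot\nabla\phi^h+\int r\phi^h .
$$
We treat the four terms in order.

- The function $\bar v\cdot\nabla\phi^h$ differs from its convolution with $K_h$ by $O(h^2e^{-\kappa t})$ in $C^m$. By (B.9), the first term is $\int g\,\bar v\cdot\nabla\phi^h+\widetilde O(h^2\Theta\omega)$.
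- By (B.8) and (B.9), the second term is $\widetilde O(\Theta M\omega)$.
- By (B.6), the third term is $\int g(\Delta\phi^h+\nabla\log p\cdot\nabla\phi^h)+O(\sigma M\omega)$.
- The fourth term is $O(\omega/N)$.

Now $\bar v+\nabla\log p=\nabla\log\rho$. Replacing $\rho$ by $\nu$ and $\phi^h$ by $\phi$ costs $O(h^2M\omega)$. Therefore
$$
\Big|\frac d{dt}\int g_t\phi-\int g_t\,\mathcal L^*\phi\Big|\lesssim\sigma\Theta\,\omega(t).
$$
Apply this at time $s$ to $e^{(t-s)\mathcal L^*}\phi-\int\phi\,d\nu$, and integrate over $s\in[0,t]$. By (A.5) and Lemma A.2 with $\lambda=1$, the initial term is $\widetilde O(N^{-1/2}e^{-\kappa t})$. Using (A.1) and (A.2), we obtain
$$
\Big|\int g_t\phi\Big|\lesssim\sigma\Theta\,\omega(t).
$$
The periodic kernel of $P_{\le\lambda_0}$ has $C^{m+5}$ norm $O(\lambda_0^{2d+6})$. Hence $\|P_{\le\lambda_0}g_t\|_{C^2}\lesssim\Theta\omega(t)/\lambda_0$. Each further derivative costs a factor $C\lambda_0\le CR$. Also, $\|g-P_{\le\lambda_0}g\|_{C^1}\le C\lambda_0^{-1}[g]$. With (B.7), these bounds give
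$$
[P_{\le\lambda_0}g_t]+\|g_t\|_{C^1}+\|f_t\|_\infty+\|r_t\|_\infty\lesssim\Theta\,\omega(t)/\lambda_0.\tag{B.10}
$$

**Step 4: frequencies above $R$.** For $\lambda>R$, apply (B.9) to the derivatives of $P_\lambda K_h$. This gives
$$
[P_\lambda g_t]\lesssim\Theta(\lambda/R)^{2m-1}\lambda^2\|P_\lambda K_h\|_{L^1}.
$$
Since $2m-1=2d+1$, (A.4) yields
$$
\sum_{\lambda>R}[P_\lambda g_t]\lesssim\frac\Theta{\lambda_0T}\lesssim\Theta\,\omega(t)/\lambda_0.\tag{B.11}
$$

**Step 5: intermediate frequencies.** Let $\lambda_0<\lambda\le R$. Put $z_s=\Phi_s(y)$ and $\psi_s=W^{\lambda,\gamma}_{s,t}(\cdot-z_s)$. By (B.1) and (B.7),
$$
\frac d{ds}\langle D_s,\psi_s\rangle=\langle D_s,w_s\cdot\nabla\psi_s\rangle+\langle f_s+r_s,\psi_s\rangle,
$$
where
$$
w_s(x)=v_s(x)-v_s(z_s)-\nabla\bar v_s(\bar\Phi_s(y))(x-z_s).
$$
This field vanishes at $z_s$. Lemma A.3, (B.8) and Step 2 give
$$
|\nabla w_s(x)|\lesssim\omega(s)(|x-z_s|+M),\qquad|\nabla^jw_s(x)|\lesssim\omega(s)(1+MR^{j-1})\quad(2\le j\le m).
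$$
Both $M$ and $\lambda^{-1}$ are at most $\lambda_0^{-1}$, and $\lambda\le R$. Thus, for $0\le j\le m$,
$$
R^{-j}|\nabla^jw_s(x)|\lesssim\frac{\omega(s)}{\lambda\lambda_0}(1+\lambda|x-z_s|)^2 .
$$
The product rule and (B.2) now give
$$
\|w_s\cdot\nabla\psi_s\|_{(R)}\lesssim\omega(s)\omega(t-s)/\lambda_0,\qquad\|\psi_s\|_{(R)}\lesssim\omega(t-s).
$$
Integrate over $s\in[0,t]$, using (B.9), (B.10) and (A.2). The terminal condition in (B.1) yields
$$
R^{2-|\gamma|}\,\partial^\gamma P_\lambda g_t(\Phi_t(y))=\langle D_0,W^{\lambda,\gamma}_{0,t}(\cdot-y)\rangle+\widetilde O(\Theta\,\omega(t)/\lambda_0).\tag{B.12}
$$
By Lemma A.2, the first term on the right is $\widetilde O(\eta\,\omega(t))$. The map $\Phi_t$ is onto, and there are $O(\Lambda)$ values of $\lambda$. Combining (B.10)–(B.12) gives $M\lesssim\eta+\Theta/\lambda_0$.

**Step 6: conclusion.** Since $\lambda_0$ grows polynomially in $N$, the last inequality implies $\Theta\lesssim\eta$. Because $\eta\le\sigma/\lambda_0$, both inequalities in (B.5) hold with $\sigma/2$ in place of $\sigma$. Continuity forces $T'=T$, and the stated bounds follow from Steps 1 and 2.

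Finally, $-\nabla\cdot(\bar\mu\beta)=\Delta g+f$. Sum (B.12) over $\lambda$ and over $\gamma=2e_i$, and bound the remaining terms by (B.10) and (B.11). This proves (B.4). ∎

## Appendix C. Proofs of the Training and Out-of-Sample Rates

### C.1 Proof of Theorem 3.1

Work on $\mathcal E$. We have
$$
q_t-c=p_t+g_t,\qquad v_t=\bar v_t+\beta_t,\qquad q_t-(1-c)\rho-c=g_t+K_h*(\bar\mu_t-\nu_c).
$$
For $t\ge\Lambda^2$, we have $e^{-\kappa t}\le1/(Nt)$. The lower bound and (3) thus follow from Lemma A.3, Proposition B.2 and $\eta\le N^{-\varepsilon/3}$.

For the last assertion, note that
$$
\|\beta_t\|_\infty^2\le C\|g_t\|_\infty\|g_t\|_{C^2}\lesssim\eta^2\omega(t),\qquad\|\bar v_t\|_\infty\|\beta_t\|_\infty+\Big|\int|\bar v_t|^2\,dD_t\Big|\lesssim\eta\,\omega(t).
$$
By (A.2) and Lemma A.3,
$$
\int_0^T\mathsf V_N\,dt=\int_0^T\!\!\int|\bar v_t|^2\bar\mu_t\,dt+o(1)\longrightarrow\int_0^\infty\!\!\int\Big|\nabla\log\frac{\mu_t}\nu\Big|^2\mu_t\,dt .
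$$
The limit equals $\mathrm{KL}(\mu_0\|\nu)$ by the entropy identity for the Fokker–Planck equation. ∎

### C.2 Proof of Theorem 3.2

Define the filter
$$
F(y,\xi)=\int_0^T\{\chi(\xi_t/R)-\chi(\xi_t/\lambda_0)\}\,a(\xi_t)\,e^{-I_{0,t}(\xi)}\,dt .
$$
By (A.4) and (A.6),
$$
0\le F\le1-e^{-I_{0,T}},\qquad F\ge1-e^{-I_{0,T}}-C/\lambda_0\quad\text{if }|\xi|\ge2L_N\lambda_0.\tag{C.1}
$$
The inverse Fourier transform of $F(y,\cdot)$ is $G^y=-\int_0^TJ_tU_t^y\,dt$. Put
$$
S(y)=\langle D_0,G^y(\cdot-y)\rangle,\qquad\mathsf d=\frac1{(2\pi)^d}\int_{\mathbb T^d}\int_{\mathbb R^d}F(y,\xi)^2\,d\xi\,dy,
$$
and let $\mathcal H=L^2(\mathbb T^d,dy/\mu_0(y))$. We express the log-likelihood ratio through $S$, show that $N\|S\|_{\mathcal H}^2$ concentrates at $\mathsf d$, and then evaluate $\mathsf d$.

**Step 1: the log-likelihood ratio.** Work on $\mathcal E$. The reference equation gives $J_t\,\bar\mu_t(\bar\Phi_t(y))=\mu_0(y)+O(1/N)$. By Proposition B.2,
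$$
\frac1{\bar\mu_t(\Phi_t(y))}=\frac{J_t}{\mu_0(y)}+\widetilde O(\eta).
$$
Insert this and (B.4) into (B.3), and integrate over $[0,T]$. Since $\log(\bar\mu_T/\nu)=O(\eta^2)$ and $\eta\le1/\lambda_0$, we obtain
$$
\ell(y):=\log\frac{\pi_T}\nu(\Phi_T(y))=-\frac{S(y)}{\mu_0(y)}+\widetilde O(\eta/\lambda_0),\qquad\|\ell\|_\infty\lesssim\eta.\tag{C.2}
$$
The remainder is $o((k_T^d/N)^{1/2})$, because $R^d\le C\lambda_0^{1/2}k_T^d$. Since $\int e^{-\ell}d\mu_0=1$,
$$
\mathrm{KL}(\pi_T\|\nu)=\int(\ell+e^{-\ell}-1)\,d\mu_0=\frac{1+o(1)}2\Big\{\|S\|_{\mathcal H}+o\big((k_T^d/N)^{1/2}\big)\Big\}^2.\tag{C.3}
$$

**Step 2: concentration.** The kernel $G^y$ is deterministic. By (B.2),
$$
|G^y(x)|\lesssim H(x):=\sum_{\lambda_0<\lambda\le R}\lambda^d(1+\lambda|x|)^{-d-3}.
$$
This majorant satisfies $\|H\|_{L^1}\lesssim1$ and $H(x)\le C\min\{R^d,|x|^{-d},|x|^{-d-3}\}$.

Let $\mathcal G(y,x)=\sum_{n\in\mathbb Z^d}G^y(x-y+n)$. Then $S=N^{-1}\sum_i\Xi_i$, where
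$$
\Xi_i=\mathcal G(\cdot,X_i(0))-\mathbb E\,\mathcal G(\cdot,X_i(0))
$$
are i.i.d. centered elements of $\mathcal H$.

For $x$ in the cube $Q=[-\frac12,\frac12]^d$, we have $\mathcal G(y,y+x)=G^y(x)+\widetilde O(1)$ and $\mu_0(y+x)=\mu_0(y)+O(|x|)$. Furthermore, $\int_Q|x|H^2\lesssim R^{d-1}$ and $\int_{Q^c}H^2\le C$. The mean $\mathbb E\,\mathcal G(y,X_1(0))$ is $\widetilde O(1)$. Hence
$$
\mathbb E\,\Xi_1(y)^2=\mu_0(y)\|G^y\|_{L^2(\mathbb R^d)}^2+\widetilde O(R^{d-1}).
$$
Plancherel's theorem and $R^{d-1}\le Ch\lambda_0^{1/2}k_T^d$ give
$$
N\,\mathbb E\|S\|_{\mathcal H}^2=\mathsf d+o(k_T^d).
$$

The bounds on $H$ also give $\|\Xi_i\|_{\mathcal H}^2\lesssim R^d$. Young's inequality gives $\mathbb E(\Xi_1,u)_{\mathcal H}^2\lesssim\|u\|_{\mathcal H}^2$ for every fixed $u\in\mathcal H$. The diagonal and off-diagonal parts of $\|S\|_{\mathcal H}^2$ are uncorrelated, so
$$
\operatorname{Var}(N\|S\|_{\mathcal H}^2)\le N^{-1}\mathbb E\|\Xi_1\|_{\mathcal H}^4+2\,\mathbb E(\Xi_1,\Xi_2)_{\mathcal H}^2\lesssim R^d .
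$$
The variance is therefore $o(k_T^{2d})$, and Chebyshev's inequality yields
$$
N\|S\|_{\mathcal H}^2=\mathsf d+o_{\mathbb P}(k_T^d).\tag{C.4}
$$

**Step 3: counting modes.** Substitute $\xi=k_TA_T^\top\zeta$. Then $\xi_t=k_TB_t\zeta$ with $B_t=(A_TA_t^{-1})^\top$, and
$$
\mathsf d=\Big(\frac{k_T}{2\pi}\Big)^d\int_{\mathbb T^d}J_T(y)\int_{\mathbb R^d}F(y,k_TA_T^\top\zeta)^2\,d\zeta\,dy .
$$
Since $\bar\Phi_T$ is a diffeomorphism of the torus, $\int J_T\,dy=1$. This is why the leading constant does not depend on $\nu$ or $\mu_0$.

By (A.6), $B_t\to\mathrm{Id}$ uniformly for $\Lambda\le t\le T$. By (C.1), $F=1-e^{-I_{0,T}}+o(1)$ for each fixed $\zeta\ne0$. It remains to find the limit of $I_{0,T}=\int_0^Ta(k_TB_t\zeta)\,dt$. All limits below are uniform in $y$.

*Matérn kernel.* We have $Ta(k_T\zeta)\le|\zeta|^{2-2\alpha}$, and $Ta(k_T\zeta)\to|\zeta|^{2-2\alpha}$ locally uniformly away from zero. Since $\Lambda/T\to0$, it follows that $I_{0,T}\to|\zeta|^{2-2\alpha}$, with $I_{0,T}\le C|\zeta|^{2-2\alpha}$. By dominated convergence, the inner integral tends to
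$$
\int_{\mathbb R^d}\big(1-e^{-|\zeta|^{2-2\alpha}}\big)^2d\zeta=|B_1|\int_0^\infty(2e^{-u}-2e^{-2u})u^{-\vartheta}\,du=|B_1|(2-2^\vartheta)\Gamma(1-\vartheta).
$$
Thus $\mathsf d\sim\mathsf{df}_T$.

*Gaussian kernel.* For $t\ge1$,
$$
t\,a(k_t\zeta)=2\log(t/h^2)\,|\zeta|^2\,(t/h^2)^{1-|\zeta|^2}.\tag{C.5}
$$
This tends to infinity locally uniformly on $0<|\zeta|<1$. It tends to zero uniformly on $|\zeta|\ge1+\delta$ for each $\delta>0$, and it is at most $Ce^{-|\zeta|^2/4}$ for $|\zeta|\ge2$.

If $0<|\zeta|<1$, the interval $[T/2,T]$ shows that $I_{0,T}\to\infty$. If $|\zeta|>L$, the bound $|B_t\zeta|\ge|\zeta|/L_N$ shows that $I_{0,T}\to0$. The same bound provides an integrable majorant for $F^2$. Therefore
$$
1-o(1)\le\mathsf d/\mathsf{df}_T\le L^d+o(1).
$$
If $\mu_0=\nu$, then $L=1$ and the two bounds agree.

Suppose instead that $T\ge h^{-2L^2}$. Then $k_T^2/k_\Lambda^2\ge L^2+1-o(1)$, so $k_T\ge L_Nk_\Lambda$. Fix $|\zeta|>1$. For $t\le\Lambda$ we have $|k_TB_t\zeta|\ge k_\Lambda|\zeta|$, so (C.5) at time $\Lambda$ shows that $[0,\Lambda]$ contributes $o(1)$ to $I_{0,T}$. On $[\Lambda,T]$ we have $B_t\to\mathrm{Id}$, so (C.5) at time $T$ shows that this interval also contributes $o(1)$. Hence $\mathsf d\sim\mathsf{df}_T$.

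In every case $\mathsf d\asymp k_T^d$. Equations (C.3) and (C.4) give $\mathrm{KL}(\pi_T\|\nu)=(1+o_{\mathbb P}(1))\,\mathsf d/(2N)$, which proves the theorem. ∎

## Appendix D. Proofs for Self-masking and Full Support

### D.1 Proof of Theorem 4.1

Work on $\mathcal E$, with $c=c_N$. We have
$$
b_t-\bar v_t=\nabla\log\frac{p_t}{p_t+c}-\nabla\log\Big(1+\frac{g_t}{p_t+c}\Big),
$$
so $\|b_t-\bar v_t\|_{C^1}\lesssim c+\eta\,\omega(t)$. Apply the calculation (B.3) to the flow of $b_t$ on $[0,t_0]$, where $t_0=\Lambda^2$. Since $c\le C\eta^2$, it gives $\|\log(\pi_{t_0}^{\rm fol}/\nu)\|_\infty\lesssim\eta$.

For $t\ge t_0$, Lemma A.3 and Proposition B.2 give $\|v_t\|_{C^1}\lesssim\eta/t$ and $\|q_t-\nu\|_{C^2}\le C(h^2+c)+\widetilde O(\eta/t)$. By (5), $b_t=v_t+c\nabla q_t/\{q_t(q_t-c)\}$. Hence
$$
\|b_t-c\,u_\nu\|_{C^1}\le Cc(h^2+c)+\widetilde O(\eta/t)\qquad(t_0\le t\le T).\tag{D.1}
$$

*Part 1.* Let $n_t=(\Psi_{ct})_\#\nu$, which solves the continuity equation with velocity $c\,u_\nu$. For $ct\le\tau_0$, the function $\log n_t$ is bounded in $C^1$ by a constant depending on $\tau_0$. Also, $\log(n_{t_0}/\nu)=O(ct_0)$. Along a trajectory of $b_t$,
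$$
\frac d{dt}\log\frac{\pi_t^{\rm fol}}{n_t}=-\frac{\nabla\cdot\{n_t(b_t-c\,u_\nu)\}}{n_t}.
$$
Integrating from $t_0$ and using (D.1) bounds the log-ratio by $C_{\tau_0}(h^2+\Lambda^C\eta)\le N^{-\varepsilon/4}$.

*Part 2.* The convergence of $\mu_T^N$ follows from (3) and $h\to0$.

The flow $\Psi$ is the gradient ascent flow of the Morse function $-1/\nu$. By the stable manifold theorem, the basins $\mathcal B_j$ cover the torus up to a null set. Near $z_j^*$, nondegeneracy gives $u_\nu(z)\cdot(z-z_j^*)\le-\kappa'|z-z_j^*|^2$ for some $\kappa'>0$.

Fix a small $\delta>0$. Choose $\tau_0$ such that $(\Psi_{\tau_0})_\#\nu$ gives mass at least $\nu(\mathcal B_j)-\delta$ to $B(z_j^*,\delta)$, for every $j$. For large $N$ we have $t_0\le\tau_0/c\le T$. By Part 1, $\pi_{\tau_0/c}^{\rm fol}$ gives that ball mass at least $\nu(\mathcal B_j)-2\delta$.

While a follower lies in the annulus $\delta\le|z-z_j^*|\le2\delta$, (D.1) gives
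$$
\frac d{dt}|z-z_j^*|\le c\{-\kappa'\delta+C(h^2+c)\}+C\Lambda^C\eta/t\le C\Lambda^C\eta/t .
$$
The right side has integral $o(1)$ over $[t_0,T]$, so no follower crosses the annulus outward. Thus $\pi_T^{\rm fol}(B(z_j^*,2\delta))\ge\nu(\mathcal B_j)-2\delta$ for all $j$. The masses $\nu(\mathcal B_j)$ sum to one, and letting $\delta\to0$ proves the claim. ∎

### D.2 Proof of Proposition 5.1

Let $\bar x_t(z)$ be the mean of the particles with weights proportional to $K_h(z-X_j(t))$. Then
$$
b_t(z)=-\frac z{1+h^2}+\frac{z-\bar x_t(z)}{h^2}=\frac1{h^2}\Big\{\frac z{1+h^2}-\bar x_t(z)\Big\}.
$$
At $z=X_i$, the unnormalized weights $e^{-|X_j-X_i|^2/(2h^2)}$ sum to at least one. The weighted mean of $e^{|X_j-X_i|^2/(2h^2)}$ is therefore at most $N$. Jensen's inequality gives $|X_i-\bar x_t(X_i)|\le h\sqrt{2\log N}$, and so
$$
\frac d{dt}|X_i|\le-\frac{|X_i|}2+\frac{\sqrt{2\log N}}h .
$$
With probability tending to one, all particles start in the ball of radius $B=3h^{-1}\sqrt{\log N}$. The last inequality keeps them there, so $|\bar x_t|\le B$ for all $t$.

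A fresh point with $|z|\ge4B$ consequently satisfies $\frac d{dt}|z|\ge|z|/(4h^2)$. Let $E_t=\{|z|\ge4Be^{t/(4h^2)}\}$. For large $N$, Gaussian tail bounds give
$$
\pi_t(E_t)\ge\nu(|z|\ge4B)\ge e^{-9B^2},\qquad\log\frac1{\nu(E_t)}\ge4B^2e^{t/(2h^2)}.
$$
The data-processing inequality for the partition $\{E_t,E_t^c\}$ yields
$$
\mathrm{KL}(\pi_t\|\nu)\ge\pi_t(E_t)\log\frac1{\nu(E_t)}-\log2\ge4B^2\exp\Big(\frac{t/2-81\log N}{h^2}\Big)-\log2 .
$$
For $t\ge164\log N$ and $h\le1$, the right side is at least $N$. ∎
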